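# Exact Frontiers for Multi-Environment Jackknife+ with Pointwise Random Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-environment jackknife+ aims to cover a $1-\alpha$ fraction of a new environment with probability $1-\delta$. At the nominal within-environment quantile, every fixed non-extreme endpoint rank is known to fail with worst-case probability one in large environments, and one random rank shared by the test environment does not repair this. We ask what happens when each test point receives its own rank. We determine the exact worst-case failure probability for every data-independent joint law of the ranks. With $N-1$ training environments and independent ranks uniform on $\{1,\dots,q\}$, its supremum over environment sizes is

$$\frac{2q-1+q\{(1-1/q)^{2q-1}-(1-1/q)^N\}}{N}\ <\ (2+e^{-2})\frac qN .$$

Thus the inner quantile needs no correction. We also find the complete large-environment frontier at the nominal level. A marginal rank law is attainable exactly when it is stochastically dominated by $\lceil UQ\rceil$, where $U$ is uniform on $(0,1)$ and $Q$ is an independent rank that is valid for ordinary one-response jackknife+. For environments of size $n$, avoiding the failure requires $\log_2\log n-O(1)$ random bits, and $\log_2\log n+O(1)$ suffice. Finally, an explicit family shows an unbounded expected-length gain over jackknife-minmax and over every valid fixed or shared outer rank.

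## 1 Introduction and problem statement

Duchi, Gupta, Jiang, and Sur [2] study prediction from $m$ exchangeable environments with arbitrary dependence inside each one. Their target is to cover at least a $1-\alpha$ fraction of a new environment with probability at least $1-\delta$. Deleting each training environment in turn gives $m$ candidate intervals, whose radii are held-out $(1-\alpha)$ residual quantiles. The natural jackknife+ rule reports the $\ell$th most extreme candidate endpoint on each side. Duchi et al. observe that this rule undercovers, and they use a minmax envelope instead.

The manuscript [3] computes the exact worst case of that rule. Its inner and outer trimming levels must satisfy $a/\alpha+2b/\delta\le1$ in the limit, so the nominal choice $a=\alpha$ leaves no room for outer trimming. It also analyzes a random outer rank drawn once for the entire test environment, which meets the same obstruction.

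The coverage target does not require the test points to share a rank. We therefore ask how the *joint* law of their ranks affects validity. For marginal coverage and expected length, only the individual laws matter. For the covered fraction, the dependence turns out to be decisive. In the complete-failure example of [3], choosing between ranks one and two with a single fair coin has worst-case failure probability at least $1/2$. Tossing the coin again at each test point leaves the expected length unchanged and reduces that probability to less than $0.1625$.

Our results are as follows.

- **An exact law for every rank vector.** Theorem 3.1 gives the finite-sample minimax failure probability under any data-independent joint law of outer ranks. The deterministic and shared-rank laws of [3] are special cases.

- **Validity at the nominal inner rank.** Theorem 3.2 gives a closed form for independent uniform ranks. The factor two of ordinary jackknife+ becomes $2+e^{-2}$, and this constant is sharp. The upper bound holds for arbitrary random environment sizes.

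- **The complete nominal frontier.** Theorem 3.4 characterizes all marginal rank laws that some coupling can make valid in large environments. The passage from one response to a block costs exactly one multiplication of the rank by a uniform variable. Below the nominal level, pointwise ranks also shorten the deterministic frontier rules pathwise while keeping their limiting guarantee.

- **Randomness and efficiency.** At the nominal rank, order $\log n$ possible rank vectors are necessary and sufficient. On an explicit family, pointwise ranks reduce expected length by a factor of order $q$.

**Proof architecture.** We use the leave-two-out comparison tournament of [1, 2, 3]. If a label has indegree $d$, each of its $d$ in-neighbors covers most of its responses. These votes can be distributed over the test points in any way, which reduces the problem to an allocation at each vertex. For uniform ranks, Hoeffding's comparison theorem bounds every allocation by a binomial tail. The envelope of these tails is convex and is exactly geometric from indegree $2q-1$ onward, so majorization identifies the worst tournament. For the converse frontier, a random allocation tests the empirical distribution of the ranks, whatever their dependence.

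## 2 Setup and random rank conventions

This section recalls the balanced model of [3] and allows the outer rank to vary over the test block. Write $[r]:=\{1,\dots,r\}$.

### 2.1 Blocks, learners, and candidate intervals

Let $N:=m+1$. The blocks $Z_i=((X^i_j,Y^i_j))_{j=1}^n$, $i\in[N]$, are exchangeable, with real responses. Block $N$ is the test block. A learner is a measurable real-valued prediction map that is symmetric in its training blocks. Upper bounds hold on any standard Borel covariate space, and worst cases are taken over covariates in $[0,1]$.

Let $\widehat f_{-k}$ be fitted on the $m$ training blocks with block $k$ removed. For an *inner rank* $t\in[n]$, let $S_k$ be the $t$th largest of the residuals $|Y^k_j-\widehat f_{-k}(X^k_j)|$. Candidate $k$ has endpoints

$$A_k(x):=\widehat f_{-k}(x)-S_k,\qquad B_k(x):=\widehat f_{-k}(x)+S_k .$$

For an *outer rank* $\ell\in[m]$, put

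$$\mathcal I_\ell(x):=[A_{(\ell)}(x),\,B_{(N-\ell)}(x)], \tag{2.1}$$

with order statistics in increasing order. Crossed endpoints give the empty set, and we also set $\mathcal I_\infty(x):=\varnothing$. The intervals shrink as $\ell$ increases.

For $\alpha\in(0,1)$, the test block *fails* when at least

$$F:=\lfloor\alpha n\rfloor+1$$

of its responses are missed. The score of [2] has $t=\lfloor\alpha(n+1)\rfloor\in\{F-1,F\}$, where $t=0$ means an infinite radius. We call $t=F$ the *nominal* inner rank. Lowering $t$ enlarges every interval, so upper bounds at $t=F$ apply to that score as well.

### 2.2 Rank laws

A *rank law* $\Lambda$ is the distribution of a vector $(L_1,\dots,L_n)\in([m]\cup\{\infty\})^n$. The vector is independent of the data and is not shown to the learner. The rule reports $\mathcal I_{L_j}(X^N_j)$ for test point $j$. A *shared rank* means $L_1=\cdots=L_n$, which includes deterministic ranks.

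Let $\Gamma_t(\Lambda)$ be the supremum of the failure probability over exchangeable laws and learners. Both may depend on $\Lambda$, and the probability includes the draw of the ranks.

**Problem 2.1 (Coupling of outer ranks).** Determine $\Gamma_t(\Lambda)$ for every rank law. At the nominal inner level, characterize the marginal rank distributions that admit a valid coupling across test points.

### 2.3 Vote allocations and tournament values

A vector $h\in\{0,\dots,d\}^n$ is a *$d$-allocation* if $\sum_jh_j\ge d(n-t+1)$. Define

$$W(h):=\#\{j:L_j\le h_j\},\qquad G_\Lambda(d):=\max_{h\text{ a }d\text{-allocation}}\mathbb P\{W(h)\le n-F\}. \tag{2.2}$$

In particular, $G_\Lambda(0)=1$. For a function $g$ on $\{0,\dots,m\}$, let

$$\mathsf V(g):=\frac1N\max\sum_{i=1}^Ng(d_i), \tag{2.3}$$

where the maximum is over the indegree sequences $(d_i)$ of tournaments on $N$ vertices.

## 3 Exact failure law and randomized frontier

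The first theorem separates the allocation of votes within a block from the comparisons between blocks.

**Theorem 3.1 (Exact law for arbitrary rank vectors).** *For all $m,n\ge1$, $t\in[n]$, and every rank law $\Lambda$,*

$$\Gamma_t(\Lambda)=\mathsf V(G_\Lambda).$$

*The supremum is attained by a finitely supported exchangeable law.*

For a deterministic rank $\ell$ and $t\le F$, the function $G_\Lambda$ is the indicator of $d\le F(\ell-1)/(F-t+1)$. This recovers [3, Theorem 3.1]. For $n=1$ and a random rank $Q\in[m]\cup\{\infty\}$, we obtain

$$J(Q):=\mathsf V\big(d\mapsto\mathbb P\{Q>d\}\big), \tag{3.1}$$

the worst-case miscoverage of ordinary jackknife+ at rank $Q$.

### 3.1 Independent uniform ranks

For $2\le q\le(N+1)/2$, let $\Lambda_q$ make the ranks independent and uniform on $[q]$. Put $\rho:=1-1/q$ and

$$\gamma_q:=\frac{2q-1+q(\rho^{2q-1}-\rho^N)}{N}. \tag{3.2}$$

**Theorem 3.2 (Closed form at the nominal inner rank).** *For every $n$ and $\alpha$,*

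$$\Gamma_F(\Lambda_q)\le\gamma_q\le\frac{(2+e^{-2})q-1}{N}. \tag{3.3}$$

*If $F\ge m$, then $\Gamma_F(\Lambda_q)\ge\gamma_q-\rho^{\,n-F+1}$. Hence $\sup_n\Gamma_F(\Lambda_q)=\lim_{n\to\infty}\Gamma_F(\Lambda_q)=\gamma_q$.*

If $N\to\infty$ and $q/N\to b\in(0,1/2)$, then $\gamma_q\to b(2+e^{-2}-e^{-1/b})$. Letting $b\downarrow0$ shows that the constant in (3.3) cannot be reduced.

**Corollary 3.3 (Finite-sample validity).** *For $\delta\in(0,1)$, the rule $\Lambda_q$ at the nominal inner rank fails with probability at most $\delta$ whenever*

$$2\le q\le\frac{\delta N+1}{2+e^{-2}}.$$

*In particular, the usual factor-two choice $q=\lfloor\delta N/2\rfloor$ is valid whenever it lies between $2$ and $7$.*

*Proof.* Apply (3.3). For the second assertion, use $7e^{-2}<1$. $\square$

### 3.2 The frontier over all couplings

Fix $m$, $\alpha$, $\delta$, and $a\in(0,\alpha]$. Call a law $\pi$ on $[m]\cup\{\infty\}$ *attainable at level $a$* if there are inner ranks $t_n$ and rank laws $\Lambda_n$ such that

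$$\frac{t_n}{n}\to a,\qquad\frac1n\sum_{j=1}^n\operatorname{Law}(L_j)\to\pi,\qquad\limsup_{n\to\infty}\Gamma_{t_n}(\Lambda_n)\le\delta .$$

Among rules with identically distributed ranks, a stochastically larger marginal gives an expected length no larger on every data set. Below, $U$ is uniform on $(0,1)$ and independent of $Q$.

**Theorem 3.4 (Complete nominal frontier).** *A law $\pi$ is attainable at level $a=\alpha$ if and only if it is stochastically dominated by the law of $\lceil UQ\rceil$ for some $Q$ with $J(Q)\le\delta$.*

*More generally, put $\sigma:=a/\alpha$ and $\Delta:=(\alpha-a)/(1-a)$.*

1. *If $J(Q)\le\delta$, every law stochastically dominated by that of $\lceil(1-\sigma U)Q\rceil$ is attainable at level $a$.*
2. *If $\pi$ is attainable at level $a$, some $Q$ with $J(Q)\le\delta$ satisfies*
$$\pi([k])\ge\mathbb P\{\lceil(1-\sigma U)Q\rceil\le k\}-\Delta\qquad\text{for all }k\in[m]. \tag{3.4}$$

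The first assertion is the case $\sigma=1$, $\Delta=0$. The attaining rule draws $Q$ once for the block and a fresh $U$ at each test point. Proposition 4.5 gives its finite-sample form.

*Remark 3.5 (Position of the deterministic frontier).* For large $N$, the constant rank $Q\approx\delta N/2$ has $J(Q)\approx\delta$. The resulting trimming level $L_j/N$ is approximately uniform on

$$\left[\frac\delta2\Big(1-\frac a\alpha\Big),\ \frac\delta2\right].$$

The line $a/\alpha+2b/\delta=1$ of [3] is the left endpoint of this range.

## 4 Upper bounds

We first reduce failure to vote allocations. We then bound those allocations for uniform ranks and for the ranks of Theorem 3.4.

*Proof of the upper bound in Theorem 3.1.* Fix all $N$ blocks. For $i\ne k$, let $\widehat f_{-\{i,k\}}$ be fitted without both blocks, and let $R_{ik}$ be the $t$th largest residual of block $i$ under that fit. When $i$ plays the role of the test block, candidate $k$ is $\widehat f_{-\{i,k\}}\pm R_{ki}$. Let $p_i$ be the probability, over the ranks alone, that block $i$ fails in this role.

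Choose a tournament in which $k\to i$ implies $R_{ki}\ge R_{ik}$, with indegrees $d_i$. Fix $i$, and let $h_j$ count the in-neighbors of $i$ whose candidate contains $Y^i_j$. At least $n-t+1$ residuals of block $i$ under $\widehat f_{-\{i,k\}}$ are at most $R_{ik}$. Each in-neighbor therefore contributes at least $n-t+1$ votes, and $h$ is a $d_i$-allocation.

A point contained in $\ell$ candidates belongs to the rank-$\ell$ interval (2.1). Hence at least $W(h)$ responses are covered, and $p_i\le G_\Lambda(d_i)$. It follows that $N^{-1}\sum_ip_i\le\mathsf V(G_\Lambda)$ for every data set. Exchangeability and symmetry of the learner make all $\mathbb Ep_i$ equal to $\mathbb Ep_N$, which is the actual failure probability. $\square$

### 4.1 The binomial envelope

For integers $d\ge q\ge2$ and $r\ge1$, define

$$b_r(d):=\mathbb P\{\operatorname{Bin}(rd,1/q)\le r-1\},\qquad\beta_q(d):=\sup_{r\ge1}b_r(d).$$

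We use the following theorem of Hoeffding [7, Theorem 4]. If $S$ is a sum of $k$ independent Bernoulli variables with $\mathbb ES=kp$, and $c$ is an integer with $0\le c\le kp-1$, then

$$\mathbb P\{S\le c\}\le\mathbb P\{\operatorname{Bin}(k,p)\le c\}. \tag{4.1}$$

**Lemma 4.1 (Reduction to single votes).** *If $t=F$ and $d\ge q$, then $G_{\Lambda_q}(d)\le\beta_q(d)$.*

*Proof.* Let $h$ be a $d$-allocation with exactly $s$ entries at least $q$. These coordinates always count toward $W(h)$. Put $r:=n-F+1-s$. If $r\le0$, then $W(h)>n-F$ surely.

Otherwise the remaining entries total at least $d(n-F+1)-ds=rd$. Decrease them until their total is exactly $rd$, and replace the $s$ large entries by zero. The resulting vector $h'$ satisfies

$$0\le h'_j<q,\qquad\sum_jh'_j=rd,\qquad\{W(h)\le n-F\}\subseteq\{W(h')\le r-1\}. \tag{4.2}$$

It has at most $rd$ nonzero entries. After padding with trials of success probability zero, $W(h')$ is a sum of $rd$ independent Bernoulli variables with mean $rd/q\ge r$. Now apply (4.1) with $c=r-1$. $\square$

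The next lemma explains why the supremum over $r$ disappears from the final answer.

**Lemma 4.2 (Shape of the envelope).** *The function $\beta_q$ is convex on $\{q,q+1,\dots\}$. Moreover, $\beta_q(q)\le\rho$, and*

$$\beta_q(d)=\rho^d\qquad\text{for }d\ge2q-1. \tag{4.3}$$

*Proof.* Fix $r$ and put $f(k):=\mathbb P\{\operatorname{Bin}(k,1/q)\le r-1\}$. Then

$$f(k)-f(k+1)=q^{-1}\,\mathbb P\{\operatorname{Bin}(k,1/q)=r-1\}.$$

Replacing $k$ by $k+1$ multiplies this difference by $\rho(k+1)/(k+2-r)$, which is at most one for $k\ge rq$. Thus $b_r(d)=f(rd)$ is convex for $d\ge q$, and so is the supremum over $r$.

Among $rq$ independent uniform elements of $[q]$, some value occurs at least $r$ times. By symmetry, a specified value does so with probability at least $1/q$. Hence $b_r(q)\le\rho$.

Finally, let $B\sim\operatorname{Bin}(rd,1/q)$ and $\xi\sim\operatorname{Bin}(d,1/q)$ be independent. Then

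$$b_{r+1}(d)-b_r(d)=\mathbb P\{B+\xi\le r\}-\mathbb P\{B\le r-1\}\le\mathbb P\{B=r,\,\xi=0\}-\mathbb P\{B=r-1,\,\xi=2\}.$$

The ratio of the last probability to the preceding one is

$$\frac{r(q-1)}{rd-r+1}\cdot\frac{d(d-1)}{2(q-1)^2}\ \ge\ \frac{d-1}{2(q-1)} .$$

For $d\ge2q-1$ this is at least one. So $b_r(d)$ is nonincreasing in $r$, and its supremum is $b_1(d)=\rho^d$. $\square$

### 4.2 Optimization over tournaments

**Lemma 4.3 (Convex-tail tournament bound).** *Let $2\le q\le(N+1)/2$, and let $\beta:\{q,q+1,\dots\}\to[0,1]$ be convex with $\beta(q)\le1-1/q$. If $g\le1$ and $g(d)\le\beta(d)$ for $q\le d\le m$, then*

$$\mathsf V(g)\le\frac1N\Big(2q-1+\sum_{d=2q-1}^m\beta(d)\Big).$$

*Proof.* Let $\lambda$ be the affine function with $\lambda(q-1)=1$ and $\lambda(2q-1)=\beta(2q-1)$. Since $\lambda(q)\ge1-1/q\ge\beta(q)$, convexity gives $\beta\le\lambda$ on $\{q,\dots,2q-1\}$. Also $\lambda\ge1$ on $\{0,\dots,q-1\}$.

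Let $\phi$ equal $\lambda$ up to $2q-1$ and $\beta$ from there on. Then $g\le\phi$. The function $\phi$ is convex, because $\lambda(2q-2)\ge\beta(2q-2)$ gives the required inequality at the junction.

Any $k$ vertices of a tournament have total indegree at least $\binom k2$, with equality for $k=N$ [8]. The indegree sequence is therefore majorized by $(0,1,\dots,m)$. The majorization inequality for convex functions [6] yields

$$\sum_ig(d_i)\le\sum_{d=0}^m\phi(d)=(2q-1)\lambda(q-1)+\sum_{d=2q-1}^m\beta(d).\qquad\square$$

*Proof of the upper bound in Theorem 3.2.* Combine the upper bound in Theorem 3.1 with Lemmas 4.1–4.3, and sum the geometric series. This gives $\Gamma_F(\Lambda_q)\le\gamma_q$. With $y:=1/(2q-1)$, we have $-\log\rho=\log\frac{1+y}{1-y}\ge2y$. Therefore

$$(1-1/q)^{2q-1}\le e^{-2}, \tag{4.4}$$

which proves the second inequality in (3.3). $\square$

*Remark 4.4 (Composing two randomizations).* If $2q-1\le m$ and $Q$ is uniform on $\{q,\dots,2q-1\}$, Lemma 4.3 with $\beta(d)=(2q-1-d)_+/q$ gives $J(Q)\le(2q-1)/N$. This is a discrete form of Gasparin's improvement of ordinary jackknife+ [4, Proposition 2.8]. Theorem 3.4 carries it over to the block-fraction target.

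### 4.3 From one response to a block

A small downward tilt of the ranks gives an error term that depends only on the number of unused inner ranks.

**Proposition 4.5 (Finite-sample transfer).** *Let $\sigma\in(0,1]$, $\varepsilon>0$, and $D:=F-(t-1)/\sigma>0$. Let $U_1,\dots,U_n$ be independent uniform variables, independent of $Q$. If $\Lambda$ is the law of*

$$L_j:=\left\lceil\frac{(1-\sigma U_j)Q}{1+\varepsilon}\right\rceil,\qquad j\in[n],$$

*then $\Gamma_t(\Lambda)\le J(Q)+e^{-\varepsilon D}$.*

*Proof.* Fix $d\ge1$ and a $d$-allocation $h$, and condition on a value $Q\le d$. Put $v_j:=\min\{1,(1-h_j/d)/\sigma\}$, so that $\sum_jv_j\le(t-1)/\sigma=F-D$. The indicators $M_j:=\mathbf 1\{L_j>h_j\}$ are independent, and their means satisfy

$$\mu_j\le\mathbb P\{1-\sigma U_j>(1+\varepsilon)h_j/d\}\le\big(v_j-\varepsilon(1-v_j)\big)_+ .$$

For $v_j=1$ the last bound is trivial. For $v_j<1$ it follows from $h_j/d=1-\sigma v_j\ge\sigma(1-v_j)$.

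If $\mu_j>0$, then $1-\mu_j\ge(1+\varepsilon)(1-v_j)$. Since $(1+\varepsilon)(1-e^{-\varepsilon})\ge\varepsilon$,

$$\mathbb Ee^{\varepsilon M_j}=e^\varepsilon\{1-(1-\mu_j)(1-e^{-\varepsilon})\}\le e^\varepsilon\{1-\varepsilon(1-v_j)\}\le e^{\varepsilon v_j}.$$

The bound $\mathbb Ee^{\varepsilon M_j}\le e^{\varepsilon v_j}$ also holds when $\mu_j=0$. Markov's inequality gives $\mathbb P\{\sum_jM_j\ge F\}\le e^{-\varepsilon D}$. Removing the conditioning yields $G_\Lambda(d)\le\mathbb P\{Q>d\}+e^{-\varepsilon D}$, which is also true at $d=0$. Apply $\mathsf V$ to both sides. $\square$

*Proof of Theorem 3.4(1).* Take $D_n\to\infty$ with $D_n=o(n)$. Apply Proposition 4.5 with $t_n:=\lfloor\sigma(F-D_n)\rfloor+1$ and $\varepsilon_n:=D_n^{-1/2}$. The failure probability is at most $J(Q)+e^{-\sqrt{D_n}}$, and the common marginal converges to the law of $\lceil(1-\sigma U)Q\rceil$.

For a stochastically smaller $\pi$, take a monotone coupling of the two limiting laws and use it to lower each rank. This only enlarges the intervals. $\square$

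## 5 Matching constructions

We now show that every tournament and every family of allocations can occur. The use of randomly permuted block types and a finite prediction table follows [3].

**Lemma 5.1 (Vote realization).** *The maximum in (2.2) is attained by the row sums of a binary $n\times d$ matrix whose columns all sum to $n-t+1$. In addition, $G_\Lambda$ is nonincreasing.*

*Proof.* Lowering entries of $h$ can only lower $W(h)$, so some maximizer has total exactly $d(n-t+1)$. List its votes coordinate by coordinate and deal them cyclically to the $d$ columns. Each column receives $n-t+1$ votes. No column receives the same coordinate twice, because $h_j\le d$.

Deleting one column gives a $(d-1)$-allocation with no larger entries. Hence $G_\Lambda(d-1)\ge G_\Lambda(d)$. $\square$

*Proof of the lower bound in Theorem 3.1.* Take a tournament maximizing (2.3) for $G_\Lambda$. At vertex $u$, choose the matrix $E^u$ of Lemma 5.1, with columns indexed by the in-neighbors of $u$ and row sums $h^u$.

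Block type $u$ has zero responses and covariates $(u,j)$, $j\in[n]$, embedded as distinct points of $[0,1]$. Place the $N$ types in uniformly random order. When trained on exactly the types other than $u$ and $v$, the learner predicts $p_{uvj}$ at $(u,j)$ and $p_{vuj}$ at $(v,j)$, where

$$p_{uvj}:=\begin{cases}2,&u\to v,\\ 1,&v\to u\text{ and }E^u_{jv}=1,\\ 3,&v\to u\text{ and }E^u_{jv}=0.\end{cases} \tag{5.1}$$

All other predictions are zero. This learner is measurable and symmetric.

If $u\to v$, then $R_{uv}=2$. If $v\to u$, exactly $t-1$ residuals equal $3$ and the rest equal $1$, so $R_{uv}=1$.

Suppose $u$ is the test type. The lower endpoint $p_{uvj}-R_{vu}$ equals $-1$ when $v\to u$ and $E^u_{jv}=1$, and equals $1$ in every other case. All upper endpoints are positive. The response zero is therefore covered exactly when $L_j\le h^u_j$. Type $u$ fails with probability $G_\Lambda(d_u)$, and the test type is uniform. $\square$

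### 5.1 Sharpness for uniform ranks

*Proof of the lower bound in Theorem 3.2.* Place a regular tournament on $2q-1$ vertices, direct every edge from them to the remaining vertices, and order the remaining vertices transitively. The indegrees are $q-1$, repeated $2q-1$ times, followed by $2q-1,\dots,m$.

At indegree $q-1$, put $q-1$ votes on each of $n-F+1$ coordinates and none elsewhere. Success requires all these coordinates to be covered, so $G_{\Lambda_q}(q-1)\ge1-\rho^{n-F+1}$.

At an indegree $d\le m\le F$, the vector

$$h=(\underbrace{1,\dots,1}_{d},\ \underbrace{0,\dots,0}_{F-d},\ \underbrace{d,\dots,d}_{n-F}) \tag{5.2}$$

is a $d$-allocation. It fails whenever none of the first $d$ ranks equals one. Thus $G_{\Lambda_q}(d)\ge\rho^d$. Summing over the vertices proves the claim. $\square$

The same allocation shows that every shared rank satisfies

$$\Gamma_F(\Lambda)\ge\mathbb P\{L_1\ge2\}\qquad\text{when }F\ge m. \tag{5.3}$$

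### 5.2 The converse for arbitrary dependence

Let $t_n/n\to a$, with $\sigma$ and $\Delta$ as in Theorem 3.4. Define

$$\widehat\psi_n(k):=\frac1n\#\{j:L_j\le k\},\qquad\kappa(u):=\mathbb P\{1-\sigma U\le u\}.$$

For $u\in[0,1]$, we have $\kappa(u)=(1-(1-u)/\sigma)_+\le u$.

**Lemma 5.2 (Random allocation).** *For any sequence of rank laws, any $k,d\in[m]$, and any $\eta\in(0,1)$,*

$$\mathbb P\{\widehat\psi_n(k)<\kappa(k/d)-\Delta-\eta\}\le G_{\Lambda_n}(d)+o(1).$$

*Proof.* Call the event on the left $\mathcal B$. Put $k':=\min\{k,d\}$ and $u:=k'/d$. Then $\kappa(u)=\kappa(k/d)$ and $\widehat\psi_n(k')\le\widehat\psi_n(k)$. We may assume $\kappa(u)>0$, since otherwise $\mathcal B$ is empty. Draw i.i.d. vote counts $H_j$, independently of the ranks, as follows.

If $u\le1-a$, let $H_j=k'$ with probability $w:=a/(1-u)$, and let $H_j=d$ otherwise. Given ranks in $\mathcal B$, the mean of $W(H)/n$ is at most

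$$1-w\{1-\widehat\psi_n(k')\}\le1-w\{(1-u)/\sigma+\eta\}=1-\alpha-w\eta .$$

If $u>1-a$, let $H_j=k'$ with probability $w:=(1-a)/u$, and let $H_j=0$ otherwise. Given ranks in $\mathcal B$, the same mean is at most

$$w(u-\Delta-\eta)\le wu(1-\Delta)-w\eta=1-\alpha-w\eta .$$

In both cases $\mathbb EH_j=(1-a)d$.

Now reset each $H_j$ to $d$ independently with probability $w\eta/2$. Its mean becomes strictly larger than $(1-a)d$, so $H$ is a $d$-allocation with probability $1-o(1)$. Given ranks in $\mathcal B$, the variable $W(H)/n$ has mean at most $1-\alpha-w\eta/2$ and variance at most $1/(4n)$. By Chebyshev's inequality, $W(H)<(1-\alpha)n$ with conditional probability $1-o(1)$, uniformly over those ranks. This event is $\{W(H)\le n-F\}$. Since $H$ is independent of the ranks,

$$G_{\Lambda_n}(d)\ge\mathbb P\{H\text{ is a }d\text{-allocation},\ W(H)\le n-F\}\ge\mathbb P(\mathcal B)-o(1).\qquad\square$$

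*Proof of Theorem 3.4(2).* By Lemma 5.1, there is a random variable $Q_n\in[m]\cup\{\infty\}$ with

$$\mathbb P\{Q_n>d\}=G_{\Lambda_n}(d),\qquad0\le d\le m .$$

Theorem 3.1 gives $J(Q_n)=\Gamma_{t_n}(\Lambda_n)$. Pass to a subsequence along which $Q_n$ converges in law to some $Q$. The functional $J$ is a maximum of finitely many linear functions of the law, so $J(Q)\le\delta$.

Fix $k$ and $\eta$. Put $z_d:=\kappa(k/d)$ for $d\in[m]$ and $z_{m+1}:=0$. This sequence is nonincreasing, and therefore

$$\widehat\psi_n(k)+\Delta+\eta\ \ge\ \sum_{d=1}^m(z_d-z_{d+1})\,\mathbf 1\{\widehat\psi_n(k)+\Delta+\eta\ge z_d\}.$$

By Lemma 5.2, the $d$th indicator has mean at least $\mathbb P\{Q_n\le d\}-o(1)$. Taking expectations and limits gives

$$\pi([k])+\Delta+\eta\ \ge\ \sum_{d=1}^m(z_d-z_{d+1})\,\mathbb P\{Q\le d\}=\sum_{d=1}^m\kappa(k/d)\,\mathbb P\{Q=d\}.$$

The last sum is $\mathbb P\{\lceil(1-\sigma U)Q\rceil\le k\}$. Let $\eta\downarrow0$. $\square$

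## 6 Extensions of the closed-form law

We treat unequal block sizes, inner ranks below the nominal one, and limited randomness.

### 6.1 Random and unequal block sizes

Let the exchangeable blocks have arbitrary random positive sizes $n_i$, and put $F_i:=\lfloor\alpha n_i\rfloor+1$.

**Corollary 6.1 (Size-free guarantee).** *Suppose training block $i$ uses an inner rank $0\le t_i\le F_i$, and the test points receive independent ranks uniform on $[q]$. Then the failure probability is at most $\gamma_q$.*

*Proof.* By monotonicity of the intervals, it suffices to take $t_i=F_i$ for every label. The vote count at label $i$ in Section 4 involves only $n_i$ and $F_i$. Lemma 4.1 gives $p_i\le\beta_q(d_i)$ whenever $d_i\ge q$, and this bound does not depend on the size. Lemmas 4.2 and 4.3 and exchangeability finish the proof. $\square$

### 6.2 Pathwise shortening of the deterministic frontier

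The deterministic pair $(t,\ell)$ has failure probability at most $(2q-1)/N$ when $q(t-1)<(q-\ell+1)F$ [3, Corollary 3.2]. The hypothesis below is more restrictive by at most one inner rank.

**Proposition 6.2 (Pointwise improvement of a fixed pair).** *Let $1\le\ell<q\le(N+1)/2$ and $q':=q-\ell+1$, and suppose $q(t-1)\le q'(F-1)$. Let $\Lambda$ make the ranks independent and uniform on $\{\ell,\dots,q\}$. Every reported interval is contained in that of the deterministic pair $(t,\ell)$, and*

$$\Gamma_t(\Lambda)\le\frac{2q-1+e^{-2}q'}{N}.$$

*If also $t/n\to a<\alpha$, with $m,q,\ell$ fixed, then $\limsup_n\Gamma_t(\Lambda)\le(2q-1)/N$.*

*Proof.* Containment follows from $L_j\ge\ell$. Let $h$ be a $d$-allocation with $d\ge q$. Put $d':=d-\ell+1$ and $h'_j:=(h_j-\ell+1)_+$. Then $L_j\le h_j$ exactly when $L_j-\ell+1\le h'_j$. Since $d/d'\le q/q'$,

$$\sum_j(d'-h'_j)\le\sum_j(d-h_j)\le d(t-1)\le d'(F-1). \tag{6.1}$$

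So $h'$ is a $d'$-allocation at the nominal inner rank, and Lemma 4.1 gives $G_\Lambda(d)\le\beta_{q'}(d')$. This bound is convex in $d$ and is at most $1-1/q$ at $d=q$. By (4.3) and (4.4), its sum over $d\ge2q-1$ is

$$q'(1-1/q')^{2q-\ell}\le q'(1-1/q')^{2q'-1}\le e^{-2}q'.$$

Lemma 4.3 proves the finite-sample bound.

For the limit, let $d>q$. We have $\mathbb P\{L_j>h_j\}\le1-h'_j/d'$, so (6.1) bounds the mean of $n-W(h)$ by $d(t-1)/d'$. Moreover $ad/d'<\alpha$. For $\ell=1$ this is the assumption $a<\alpha$, and for $\ell\ge2$ it follows from $d/d'<q/q'$ and $aq\le\alpha q'$. Chebyshev's inequality gives $G_\Lambda(d)\to0$. Apply Lemma 4.3 to $G_\Lambda(d)\mathbf 1\{d\le q\}$, with $\beta(d)=(1-1/q)\mathbf 1\{d=q\}$. $\square$

### 6.3 How much randomness is needed

A shared rank uses a bounded number of random bits, while $\Lambda_q$ uses order $n$. The transition occurs at $\log_2\log n+O(1)$ bits.

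**Theorem 6.3 (Support size of a valid rank law).** *Let $t=F$.*

1. *If $F\ge m$ and $\Lambda$ is supported on at most $M$ vectors, then*
$$\Gamma_F(\Lambda)\ge\frac1n\sum_{j=1}^n\mathbb P\{L_j\ge2\}-\frac{m2^M}{n}.$$
2. *For $2\le q\le(N+1)/2$ and $\varepsilon>0$, there is $C=C(m,q,\varepsilon)$ with the following property. For every $n\ge2$, some rank law $\Lambda$, uniform on a list of at most $C\log n$ vectors, has all marginals uniform on $[q]$ and satisfies $\Gamma_F(\Lambda)\le\gamma_q+\varepsilon$.*

*Proof.* (1) Group the coordinates by the values of $\mathbf 1\{L_j\ge2\}$ on the support. There are at most $2^M$ groups, and those with fewer than $m$ members contain fewer than $m2^M$ coordinates in total. If the claimed bound is positive, some group with at least $m$ members therefore has $\mathbb P\{L_j\ge2\}$ at least that bound. For each $d\in[m]$, place the $d$ single votes of (5.2) inside this group. Whenever one of these ranks exceeds one, all do, and the allocation fails. The bound thus holds for every $G_\Lambda(d)$, and hence for $\mathsf V(G_\Lambda)$.

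(2) Choose an integer $k\ge2$ and $\eta>0$ with $q^2m^2(1/k+\eta)\le\varepsilon$. Sample $M_0$ vectors from $\Lambda_q$. At most $n^k2^{q^k}$ events depend on $k$ or fewer coordinates. The empirical frequency of each deviates from its probability by more than $\eta$ with probability at most $2e^{-2M_0\eta^2}$. So some list of length $M_0=O(\log n)$ approximates all of them within $\eta$.

Pick a vector uniformly from this list and add one independent uniform shift, modulo $q$, to all its coordinates. The resulting law retains the approximation, because $\Lambda_q$ is shift invariant. Its marginals are exactly uniform.

Let $d\ge q$. The reduction (4.2) used only $L_j\le q$, so it suffices to bound $\mathbb P\{W(h')\le r-1\}$. There are three cases.

- If $d=q$, the average of $W(h')$ over the $q$ shifts is exactly $r$. At least one shift gives $W(h')\ge r$, so the probability is at most $\rho$.
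- If $d>q$ and $rd\le k$, the event involves at most $k$ coordinates. Its probability is at most $\beta_q(d)+\eta$.
- If $d>q$ and $rd>k$, all covariances between distinct coverage indicators are at most $\eta$. Thus $\operatorname{Var}W(h')\le rd+\eta(rd)^2$. The mean $rd/q$ exceeds $r-1$ by at least $r/q$. Chebyshev's inequality bounds the probability by $q^2d^2(1/k+\eta)\le\varepsilon$.

Raising the first value $\beta_q(q)$ to $\rho$ preserves convexity. Lemma 4.3, applied to $G_\Lambda-\varepsilon$ with this modified envelope, gives the result. $\square$

## 7 Consequences and efficiency

### 7.1 Repair of the complete-failure example

Take $m=19$, $n=200$, and $\alpha=\delta=0.2$, with the score of [2], so that $t=40$. By [3, Proposition 7.1], the factor-two outer rank $\ell=2$ has worst-case failure probability one. A shared fair choice between ranks one and two therefore has worst-case failure probability at least $1/2$.

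For independent fair choices, Theorem 3.2 gives

$$\Gamma_{40}(\Lambda_2)\le\frac{3+2(2^{-3}-2^{-20})}{20}<\frac{13}{80}<\delta .$$

The two randomized rules use the same fits and scores, and they have the same expected length at every test point.

### 7.2 An explicit expected-length separation

Jackknife-minmax [2] extends the range of the predictions $\widehat f_{-k}(x)$ on each side by an upper quantile of the radii. The next family combines a heavy residual tail, which penalizes an inner correction, with one outlying fit, which penalizes an extreme envelope.

**Proposition 7.1 (Separation of order $q$).** *Let $3\le q\le N/2$, $\gamma_q\le\delta<1$, and $F\ge m$. For each $K>0$, there are an exchangeable law and a learner such that the following hold at every test point of every realization.*

1. *The valid rule $(F,\Lambda_q)$ has expected length $2+3K/q$.*
2. *Jackknife-minmax has length at least $2+K$.*
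3. *Every rule with a fixed inner rank, a shared outer rank, and $\Gamma_t(\Lambda)\le\delta$ has expected length at least $(1-\delta)(2+2K)$.*

*Proof.* Use the block types of Section 5, labeled by $\mathbb Z/N\mathbb Z$, and replace (5.1) by

$$p_{uvj}:=1+K\mathbf 1\{j<F\}+K\mathbf 1\{v=u+1\}.$$

At $t=F$, we have $R_{uv}=1+K\mathbf 1\{v=u+1\}$. After a common translation, the candidates at a test point are $[K-1,K+1]$, $[-K-1,K+1]$, and $m-2$ copies of $[-1,1]$. Rank one has length $2+2K$, rank two has length $2+K$, and ranks $3,\dots,q$ have length $2$. This proves (1). The predictions have range $K$ and all radii are at least one, which proves (2).

For (3), first suppose $t>F$. An allocation may then leave $F$ coordinates without votes, so $\Gamma_t(\Lambda)=1$ and the rule is not valid. If $t=F$, then (5.3) forces rank one with probability at least $1-\delta$.

If $t<F$, every radius is at least $1+K$, so every rank $\ell\le N/2$ gives length at least $2+2K$. The constant allocation shows $G_\Lambda(d)\ge\mathbb P\{L_1>d\}$. Some tournament has all indegrees at most $N/2$, so validity forces $\mathbb P\{L_1\le N/2\}\ge1-\delta$. $\square$

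At fixed $\delta$, Corollary 3.3 permits $q$ proportional to $m$. Both length ratios therefore tend to zero as $m,K\to\infty$. The proposition concerns this family only; on other data, jackknife-minmax can be shorter.

## 8 Meaning, related work, and boundaries

### 8.1 What the closed form explains

The obstruction at the nominal inner rank is the allocation (5.2), in which each in-neighbor spends one vote on a different test point. A shared rank above one disregards all these votes at once, however many there are. Independent uniform ranks disregard them all with probability $\rho^d$.

Fluctuation in the number of covered points might seem to require an inner margin of order $\sqrt n$. The tournament removes that need. An adversary does best by placing $2q-1$ labels at indegree $q-1$, and in the extremal tournament all remaining labels have indegree at least $2q-1$. Their geometric tail sums to at most $e^{-2}q$, which is the entire excess over the one-response bound.

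### 8.2 Relation to prior work

**Multi-environment prediction.** The coverage target and candidate intervals come from [2], and the tournament argument from [1]. The closest work is [3]. We take from it the incidence viewpoint, the prediction-table construction, and the optimization of a payoff over tournament scores. Its random rank is common to all test coordinates. Hierarchical jackknife+ [9] covers one new response, and batch predictive inference [10] controls a covered fraction under exchangeability of individual observations.

**Random thresholds.** Uniformly random vote thresholds are due to Gasparin and Ramdas [5], in the spirit of the randomized Markov inequality of Ramdas and Manole [12]. They show that such a threshold merges sets without loss of marginal coverage. Our uniform ranks apply that idea to the in-neighbors of the test block. The recent work [14] varies the coupling of inclusion decisions across candidate values of a single target.

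Gasparin [4], building on Wang's $p^*$-values [13], proves a convex-order bound for the jackknife+ comparison statistic and derives randomized one-response intervals. The majorization step in Lemma 4.3 is the same convex-order property. Small almost-independent sample spaces, used in Theorem 6.3(2), are also standard [11].

To our knowledge, earlier work does not study the coupling of endpoint ranks across a test block. The new results are validity at the nominal inner quantile with the exact constant (3.2), the converse over all couplings in Theorem 3.4, and the threshold on the amount of randomness.

### 8.3 Scope and open directions

The guarantees average over ranks drawn independently of the data. Under $\Lambda_q$, two test points with the same covariate receive separate ranks and may receive different intervals. Redrawing ranks after inspecting the intervals is not covered.

Theorem 3.4 is exact at $a=\alpha$. For $a<\alpha$, its two bounds on the rank distribution function differ by $\Delta$, and we have not closed this gap.

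The optimality statements concern endpoint rules with data-independent ranks. They do not cover minmax rules or rules that single out environments. For example, the envelope of $k$ candidates selected in advance fails with probability at most $1/(k+1)$, by the rank-one case of [3] applied conditionally on the other blocks. It can be shorter on average than our rules, but it calibrates on only $k$ environments however large $m$ is. The best tradeoff between length and calibration variability over all such rules remains open.

## 9 Conclusion

For block-fraction coverage, the dependence among the outer ranks of different test points determines whether trimming is possible at the nominal inner quantile. Independent uniform ranks make it possible with sharp factor $2+e^{-2}$, for all environment sizes. Among all data-independent couplings, the large-environment frontier is obtained by multiplying a valid one-response jackknife+ rank by a fresh uniform variable at each test point.
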